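\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\prox}{\mathsf{prox}}
\newcommand{\Lik}{\mathsf{Lik}}
\newcommand{\Sc}{\mathsf S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{Accelerated Picard Proximal Monte Carlo:\\
A Square-Root Speedup for Parallel Non-Log-Concave Posterior Sampling}
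\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-parallel Langevin samplers reach relative Fisher information $\eps^2$ in
$\widetilde O(\beta K_0/\eps^2)$ sequential rounds, where $\beta$ is the smoothness of the
posterior potential and $K_0$ bounds the initial KL divergence. The linear dependence on
$\beta$ comes from Picard iteration, which contracts only on time blocks of length about
$1/\beta$. We introduce \emph{Fast PiX-MC}, a variant of the Picard proximal sampler of Wei
et al.\ that treats each block as a strongly monotone equation and solves it with momentum.
For an $\alpha$-weakly convex posterior potential and a $\beta_V$-smooth prior potential with
$\alpha\le\beta_V$, it needs
$\widetilde O(1+\sqrt{\alpha\beta_V}\,K_0/\eps^2+\sqrt{\beta_VK_0}/\eps)$ rounds of score
evaluations. The dimension and the smoothness of the likelihood enter this count only through
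a logarithm. The guarantee allows imperfect and annealed scores, has no splitting error, and
requires neither a Lipschitz score nor a uniform moment bound on the iterates. A lower bound
for randomized parallel algorithms, valid for large $\eps$, shows that the dependence on
$\alpha$, $\beta_V$ and $K_0/\eps^2$ is optimal up to logarithms.
\end{abstract}

\section{Introduction}

In an imaging inverse problem one observes $y=A(x)+e$, where $A$ describes the instrument and
$e$ is noise, and asks which images $x\in\R^d$ could have produced the data. The Bayesian
answer is the posterior
\[
\pi\propto\exp(-U),\qquad U=L+V,
\]
where $L$ is the negative log-likelihood and $V$ is the negative log-prior. The two terms have
different computational profiles. The likelihood is explicit and often has a cheap proximal
map, but its smoothness constant $\beta_L$ is large when the noise is small. The prior, with
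smoothness constant $\beta_V$, is available only through a costly network that approximates
$\nabla V$. On parallel hardware, the quantity to minimize is therefore the number of
\emph{score rounds}: batches of network evaluations that must be run one after another.

Wei, Bell, Guo, Chen and Sun~\cite{wei} proposed Picard Proximal Monte Carlo (PiX-MC) for this
setting. It divides a Langevin trajectory of duration $T$ into blocks of length $\tau$ and
refines all time nodes of a block at once. Their main result bounds the time-averaged relative
Fisher information by a multiple of $\KL(\mu_0\|\pi)/T$ plus splitting, score, discretization
and refinement errors. It requires $\tau(L_{\Sc}+\beta_L)<1$, where $L_{\Sc}$ is the Lipschitz
constant of the network. Suppose that $L_{\Sc}$ is of order $\beta_V$, and write
$\beta=\beta_L+\beta_V$ and $K_0\ge\KL(\mu_0\|\pi)$. Their result then gives Fisher information
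$\eps^2$ in $\widetilde O(\beta K_0/\eps^2)$ rounds. This is also the best round complexity that
we know of with exact gradients~\cite{zs}.

The linear dependence on $\beta$ is a property of Picard iteration itself. For
$U(x)=\beta|x|^2/2$ and no noise, the $k$-th Picard iterate is $x_0$ times the Taylor polynomial
of $e^{-\beta t}$ of degree $k$, which is inaccurate at $t=\tau$ until $k$ is of order
$\beta\tau$. Yet positive curvature makes the dynamics more stable. Instability comes only from
negative curvature, which is measured by the weak convexity constant $\alpha$ of $U$. Weak
convexity is assumed in~\cite{wei}, but it does not lengthen the admissible blocks there.

We use it to obtain a square-root speedup. The contributions are as follows.
\begin{itemize}
\item We show that a block of length up to $1/(2\alpha)$ is the solution of a strongly monotone
equation. We solve this equation in $\widetilde O(\sqrt{1+\tau\beta_V})$ score rounds by an
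accelerated method that never looks ahead in time and is stable under score errors
(Lemma~\ref{lem:block}).

\item We prove a Fisher information bound for the resulting sampler
(Theorem~\ref{thm:main}). It covers the single-block, multi-block and annealed settings
of~\cite{wei} under weaker assumptions, and gives the round complexities in
Table~\ref{tab:rates}. The number of score rounds drops by a factor of order
$\beta/\sqrt{\alpha\beta_V}$, up to logarithms. For log-concave posteriors, its dependence on the
accuracy improves from $\eps^{-2}$ to $\eps^{-1}$.

\item We prove that no algorithm with polynomially many queries per round has a better score
complexity as a function of $\alpha$, $\beta_V$ and $K_0/\eps^2$, up to logarithms
(Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Method & Score rounds & Likelihood rounds\\
\midrule
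PiX-MC~\cite{wei}, with $L_{\Sc}\asymp\beta_V$ & $\beta K_0/\eps^2$ & $\beta K_0/\eps^2$\\
Diagonal Picard iteration~\cite{zs} & $\beta K_0/\eps^2$ & $\beta K_0/\eps^2$\\
Proximal sampler, sequential~\cite{cw,ccrz} & $\beta d^{1/3}K_0/\eps^2$ & $\beta d^{1/3}K_0/\eps^2$\\
\midrule
Fast PiX-MC & $\sqrt{\alpha\beta_V}\,K_0/\eps^2$ & $\sqrt{\alpha\beta}\,K_0/\eps^2$\\
Fast PiX-MC, quadratic $L$ & $\sqrt{\alpha\beta_V}\,K_0/\eps^2$ & $\sqrt{\alpha\beta_V}\,K_0/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Rounds that suffice for Fisher information $\eps^2$ when
$\eps^2/K_0\le\alpha\le\beta_V$. Logarithmic factors are omitted.}
\label{tab:rates}
\end{table}

\section{Background and Related Works}

We first recall the convergence criterion. We then discuss parallel samplers and the
optimization tools on which our method is built.

\subsection{Stationarity Guarantees for Posterior Sampling}

The relative Fisher information is $\FI(\mu\|\pi)=\int|\nabla\log(d\mu/d\pi)|^2\,d\mu$.
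Balasubramanian et al.~\cite{bcesz} proposed it as a measure of first-order stationarity for
non-log-concave sampling. Chewi et al.~\cite{cgll} proved query lower bounds, and Sun et
al.~\cite{sun} treated learned priors. Chewi and Wibisono~\cite{cw} reduced the problem to
$O(\beta K_0/\eps^2)$ successive calls to a well-conditioned log-concave sampler. Chen et
al.~\cite{ccrz} used this reduction to obtain $\widetilde O(\beta d^{1/3}K_0/\eps^2)$ gradient
queries. Later work lowers the dimension dependence of log-concave sampling
further~\cite{cclz,openai}, but this does not change the number of successive calls. For
log-concave targets, sublinear dependence on the condition number has been obtained from
underdamped dynamics; see~\cite{ccrz} and its references. Our dynamics remain overdamped, and
momentum acts only across refinements of a trajectory.

\subsection{Parallel Sampling \& Picard Iteration}

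Picard iteration was used for diffusion models by Shih et al.~\cite{shih} and analyzed under a
log-Sobolev inequality by Anari, Chewi and Vuong~\cite{acv}. Zhou and Sugiyama~\cite{zs} studied
the number of rounds needed for small Fisher information. They showed that their algorithm is
optimal over all smooth potentials in a regime of large $\eps$. That class corresponds to
$\alpha=\beta$ and $L=0$, where our bound agrees with theirs. PiX-MC~\cite{wei} added proximal
likelihood steps, learned scores and annealing. We keep its oracle model, its block structure
and its interpolation argument.

\subsection{Acceleration and Operator Splitting}

In weakly convex optimization, the analogous rate for finding a stationary point is due to Carmon
et al.~\cite{cdhs1}. Viewing an evolution equation as a monotone equation on path space is
classical~\cite{brezis}, and Chebyshev acceleration of Picard iteration for linear systems was
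studied by Lubich~\cite{lubich}. Our momentum step adapts accelerated extragradient and sliding
methods~\cite{ms,kovalev} and accelerated methods for variational inequalities~\cite{clo}. The
doubling regularization follows an idea of Allen-Zhu~\cite{az}. The likelihood step is the
Peaceman--Rachford method~\cite{pr,lm}, with the parameter choice of~\cite{gb}. What we add is a
combination of these tools that is causal and controls the residual under inexact scores. These
are the two properties that a Fisher information bound needs.

\section{Method: Accelerated Picard Proximal Monte Carlo (Fast PiX-MC)}

We begin by writing one block as a monotone equation. We then describe the likelihood step, the
refinement of one block, and the complete sampler. Throughout, $|\cdot|$ is the Euclidean norm,
and $C,c>0$ are universal constants whose values may change between occurrences.

\subsection{One Time Block as a Monotone Equation}

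\begin{assumption}\label{ass:pot}
The gradients $\nabla L$ and $\nabla V$ are Lipschitz with constants $\beta_L$ and $\beta_V$, and
$\beta=\beta_L+\beta_V$. The function $e^{-U}$ is integrable, and $U+\frac\alpha2|\cdot|^2$ is
convex for some $\alpha\in[0,\beta]$.
\end{assumption}

If $L$ and $V$ are weakly convex with constants $\alpha_L$ and $\alpha_V$, as in~\cite{wei}, one
can take $\alpha\le\alpha_L+\alpha_V$. If $L$ is convex, one can take $\alpha\le\beta_V$ however
large $\beta_L$ is. In all cases $L=U-V$ is $(\alpha+\beta_V)$-weakly convex.

\begin{assumption}\label{ass:score}
The score used at time node $n$ is a measurable map $\Sc_n:\R^d\to\R^d$ with
$\sup_x|\Sc_n(x)-\nabla V(x)|\le\delta_n$.
\end{assumption}

The dependence on $n$ covers annealing of the noise level and of the score weight. The maps
$\Sc_n$ need not be Lipschitz, bounded, or gradients.

Fix a stepsize $\gamma$ and a block of $N\ge2$ nodes, and put $\tau=N\gamma$. For the rest of this
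section we require
\begin{equation}\label{eq:standing}
2\alpha\tau\le1,\qquad\gamma\beta\le1,\qquad\text{and we set }\lambda_0=\frac1{2\tau}.
\end{equation}
Let $x_0$ be the starting point of the block and let $W_1,\dots,W_N$ be independent standard
Gaussian vectors. A \emph{path} $z=(z_0,\dots,z_{N-1})\in(\R^d)^N$ determines the states
\begin{equation}\label{eq:states}
x_{i+1}=z_i+\sqrt{2\gamma}\,W_{i+1},\qquad i=0,\dots,N-1.
\end{equation}
Maps on $\R^d$ act on paths node by node, and $\Sc(z)$ applies to each node the score assigned to
it. Define $(Dz)_i=(z_i-z_{i-1})/\gamma$ with $z_{-1}=0$. Let $\mathsf w$ be the path with
$\mathsf w_0=x_0/\gamma$ and $\mathsf w_i=\sqrt{2/\gamma}\,W_i$ for $i\ge1$. The \emph{residual}
of $z$ is
\begin{equation}\label{eq:F}
\cF(z)=Dz-\mathsf w+\nabla U(z),\qquad\text{that is,}\qquad
\cF(z)_i=\frac{z_i-x_i}\gamma+\nabla U(z_i).
\end{equation}
The equation $\cF(z)=0$ describes the proximal Langevin algorithm~\cite{wib} for the full
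potential $U$, so it contains no splitting error. We give paths the inner product
\[
\langle u,v\rangle=\gamma\sum_{i=0}^{N-1}(1-1/N)^{2i}\,u_i\cdot v_i
\]
and the associated norm $\|\cdot\|$. All weights $(1-1/N)^{2i}$ lie in $[e^{-2},1]$. A map $\cM$ is
\emph{$\lambda$-strongly monotone} if $\langle\cM(u)-\cM(v),u-v\rangle\ge\lambda\|u-v\|^2$ for all
$u,v$, and \emph{monotone} if this holds with $\lambda=0$.

\begin{lemma}\label{lem:mono}
Under Assumption~\ref{ass:pot} and \eqref{eq:standing}, the linear map $\bar D=D-2\lambda_0I$ is
monotone and $\cF$ is $\lambda_0$-strongly monotone.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tool}.
\end{proof}

We call an operation on paths \emph{causal} if node $i$ of its output depends only on nodes
$0,\dots,i$ of its inputs. A \emph{score round} evaluates $\Sc$ on one path. A \emph{likelihood
round} evaluates $\nabla L$ or $\prox_{\eta L}=(I+\eta\nabla L)^{-1}$ on one path. Each round
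consists of $N$ evaluations that can run concurrently. All other operations below are linear
combinations of neighboring nodes or prefix sums with scalar weights, which have parallel depth
$O(\log N)$.

\subsection{Proximal-Likelihood Step via Peaceman--Rachford Splitting}

\paragraph{Algorithm formulation.}
With the score frozen, we will need an approximate zero of a map of the form
\begin{equation}\label{eq:G}
\cG(u)=\sigma\bar D(u-y)+(\Gamma+\lambda_0)(u-y)+\nabla L(u)+g,
\end{equation}
where $y,g$ are given paths and $\sigma,\Gamma$ are scalars. Write $\cG=\cB+\cP$ with
$\cP(u)=\nabla L(u)+(\Gamma+\lambda_0)u$. The map $\cB$ is affine with linear part $\sigma\bar D$.
Starting from $u=y$, repeat
\begin{equation}\label{eq:PR}
u'=(\omega I+\cB)^{-1}\bigl(\omega u-\cP(u)\bigr),\qquad
u^+=(\omega I+\cP)^{-1}\bigl(\omega u'-\cB(u')\bigr).
\end{equation}
The first inverse is a first-order linear recurrence with scalar coefficients, hence a weighted
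prefix sum. The second is $r\mapsto\prox_{\eta L}(\eta r)$ with
$\eta=(\omega+\Gamma+\lambda_0)^{-1}$. We denote the output by $\Lik(y,g,\sigma,\Gamma)$.

\paragraph{Convergence analysis.}
The error is measured relative to the distance moved, so the number of iterations can be fixed
in advance.

\begin{lemma}\label{lem:lik}
Let Assumption~\ref{ass:pot} and \eqref{eq:standing} hold. Let $1\le\sigma\le4N$ and
$4(\lambda_0+\beta_V)\le\Gamma\le12(\lambda_0+\beta_V)$. There is a finite sequence of parameters
$\omega$, independent of $y$ and $g$, such that $\Lik$ is causal and its output $u$ satisfies
\begin{equation}\label{eq:rel}
\|\cG(u)\|\le\lambda_0\|u-y\|.
\end{equation}
It uses at most $C\sqrt{1+\beta_L/\Gamma}\,\log N$ likelihood rounds. If $L$ is quadratic,
$C\log^2N$ likelihood rounds suffice.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lik}, which also specifies the parameters.
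\end{proof}

\subsection{Single-Block Refinement: Algorithm Formulation and Convergence Analysis}

\paragraph{Algorithm formulation.}
Let $\lambda_s=2^s\lambda_0$, and let $J$ be the least integer $s\ge0$ with $\lambda_s\ge\beta_V$.
Stage $s$ receives an anchor path $a_s$ and approximately solves
\begin{equation}\label{eq:stage}
\cF(z)+(\lambda_s-\lambda_0)(z-a_s)=0.
\end{equation}
We write the left side as $\cA_s(z)+\nabla U(z)+\lambda_0z$, where
\[
\cA_s(z)=Dz-\mathsf w-\lambda_0z+(\lambda_s-\lambda_0)(z-a_s).
\]
The affine map $\cA_s$ has linear part $\bar D+\lambda_sI$, so it is $\lambda_s$-strongly monotone.
The remaining term is the gradient of a convex function, which is what makes acceleration possible.

Stage $0$ already gives a path close to the zero of $\cF$. With an imperfect score this is not
enough, because turning a distance bound into a residual bound costs a factor of the condition
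number. The later stages reduce this loss to a logarithm, at geometrically decreasing cost.
Algorithm~\ref{alg:block} gives the details.

\begin{algorithm}[t]
\caption{Fast PiX-MC: refinement of one block}\label{alg:block}
\begin{algorithmic}[1]
\Require Starting point $x_0$, noise $W_1,\dots,W_{N-1}$, stepsize $\gamma$, tolerance $\varrho$.
\State $a_0\gets(x_0,\dots,x_0)$
\For{$s=0,\dots,J$}
\State $\Gamma_s\gets4(\lambda_s+\beta_V)$,\quad $\theta_s\gets\sqrt{\lambda_s/\Gamma_s}$,\quad
$u\gets a_s$,\quad $v\gets a_s$
\For{$k=1,\dots,\lceil\theta_s^{-1}\log(4N^2/\varrho)\rceil$}
\State $y\gets(1-\theta_s)u+\theta_sv$
\State $u\gets\Lik\bigl(y,\ \cA_s(v)+\lambda_0y+\Sc(y),\ 1/\theta_s,\ \Gamma_s\bigr)$
\State $v\gets v+(u-y)/\theta_s-(\theta_s/\lambda_s)\bigl(\Sc(u)-\Sc(y)\bigr)$
\EndFor
\State $a_{s+1}\gets v$
\EndFor
\State Return $z=\Lik\bigl(a_{J+1},\ Da_{J+1}-\mathsf w+\Sc(a_{J+1}),\ 1,\ \Gamma_J\bigr)$
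\end{algorithmic}
\end{algorithm}

\paragraph{Convergence analysis.}
Let $\Delta^2=\gamma\sum_n\delta_n^2$, where the sum runs over the nodes of the block.

\begin{lemma}\label{lem:block}
Let Assumptions~\ref{ass:pot}--\ref{ass:score} and \eqref{eq:standing} hold, and let
$0<\varrho\le1/16$. In the output of Algorithm~\ref{alg:block}, $z_i$ is a function of
$x_0,W_1,\dots,W_i$ alone. For every starting point and every realization of the noise,
\[
\|\cF(z)\|^2\le C\,\frac\varrho N\,\|\cF(a_0)\|^2+C\log(2+\tau\beta_V)\,\Delta^2 .
\]
The algorithm uses at most $C\sqrt{1+\tau\beta_V}\,\log(N/\varrho)$ score rounds and
$C\sqrt{1+\tau\beta}\,\log^2(N/\varrho)$ likelihood rounds. If $L$ is quadratic,
$C\sqrt{1+\tau\beta_V}\,\log^3(N/\varrho)$ likelihood rounds suffice.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\subsection{Multi-Block and Annealed Fast PiX-MC}

\paragraph{Algorithm formulation.}
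Draw $x_0\sim\mu_0$ and an independent Brownian motion $B$, and put
$W_n=(B_{n\gamma}-B_{(n-1)\gamma})/\sqrt\gamma$. Process $M\ge1$ consecutive blocks. In each one,
run Algorithm~\ref{alg:block}, form the states \eqref{eq:states}, and pass the last state to the
next block. The total duration is $T=M\tau$. With the nodes numbered globally, set
$b_n=(x_n-z_n)/\gamma$ and
\begin{equation}\label{eq:interp}
X_t=x_n-(t-n\gamma)\,b_n+\sqrt2\,(B_t-B_{n\gamma}),\qquad t\in[n\gamma,(n+1)\gamma].
\end{equation}
Let $\mu_t$ be the law of $X_t$. The sampler returns $X_t$ at an independent uniform time
$t\in[0,T]$, so its output has law $\bar\mu_T=\frac1T\int_0^T\mu_t\,dt$.

\paragraph{Convergence analysis.}
Let $\bar\delta^2=\frac1{MN}\sum_{n<MN}\delta_n^2$. The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:pot}--\ref{ass:score} hold, and let $\mu_0$ have a finite second moment.
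Suppose that $2\alpha\tau\le1$, $\gamma\beta\le c$ and $0<\varrho\le c$. Then Fast PiX-MC satisfies
\begin{multline*}
\Bigl(\frac34-C\gamma^2\beta^2-C\varrho\Bigr)\frac1T\int_0^T\FI(\mu_t\|\pi)\,dt\\
\le\frac{\KL(\mu_0\|\pi)}T
+\underbrace{C\bar\delta^2\log(2+\tau\beta_V)}_{\text{score error}}
+\underbrace{C\gamma\beta^2d}_{\text{discretization error}}
+\underbrace{C\varrho\,(\beta+\tau^{-1})\,d}_{\text{refinement error}},
\end{multline*}
and uses at most $C\sqrt{1+\tau\beta_V}\,\log(N/\varrho)$ score rounds per block.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For blocks of length $O(1/\beta)$, the logarithm in the score term is a constant. The theorem then
has the form of Theorems~1--3 of~\cite{wei}, without the splitting term. It also drops their
Lipschitz and boundedness conditions on the score and their assumption that the block starting
points have uniformly bounded second moments. The main gain is that $\tau$ may grow to
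$1/(2\alpha)$ while the rounds per block grow only like $\sqrt\tau$. When $\alpha=0$, a single block
can cover any horizon.

\begin{corollary}\label{cor:rounds}
Let Assumptions~\ref{ass:pot}--\ref{ass:score} hold, and let $\mu_0$ have a finite second moment.
For $K_0\ge\max\{1,\KL(\mu_0\|\pi)\}$ and $\eps>0$, put
\[
T_0=\frac{K_0}{\eps^2},\qquad\iota=\log(2+d+\beta T_0),\qquad
\mathcal R(b)=\sqrt{(1+\alpha T_0)\bigl(1+(\alpha+b)T_0\bigr)}.
\]
There is a choice of $M,N,\gamma,\varrho$ with $N\le Cd(1+\beta T_0)^2$ such that
$\FI(\bar\mu_T\|\pi)\le\eps^2$ whenever
$\bar\delta^2\log\bigl(2+\beta_V\min\{T_0,1/\alpha\}\bigr)\le c\eps^2$. The sampler uses at most
$C\mathcal R(\beta_V)\,\iota$ score rounds and $C\mathcal R(\beta)\,\iota^2$ likelihood rounds. If
$L$ is quadratic, $C\mathcal R(\beta_V)\,\iota^3$ likelihood rounds suffice.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
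\end{proof}

If $\alpha\le\beta_V$ and $\beta_VT_0\ge1$, then
\begin{equation}\label{eq:rate}
\mathcal R(\beta_V)\asymp\frac{\sqrt{\alpha\beta_V}\,K_0}{\eps^2}+\frac{\sqrt{\beta_VK_0}}\eps .
\end{equation}
Linear measurements with Gaussian noise give a quadratic $L$, as in the MRI, deblurring and CT
models of~\cite{wei}. For such models both round counts are polylogarithmic in $\beta_L$.

\section{Optimality of the Round Complexity}

The rate \eqref{eq:rate} cannot be improved in general, even with $L=0$ and an exact score. We
allow arbitrary randomized algorithms. In each round, an algorithm chooses at most $Q$ points of
$\R^d$ using all earlier answers, and receives $V$ and $\nabla V$ at these points.

\begin{theorem}\label{thm:lower}
Let $0\le\alpha\le\beta$, $\beta T_0\ge C$ and $Q\ge2$, and put
$d_0=\lceil C(\beta T_0)^2\log(Q\beta T_0)\rceil$. Let $d\ge d_0$, $\eps^2>2\beta d_0$ and
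$K_0=T_0\eps^2$. Consider all targets $\pi\propto e^{-V}$ on $\R^d$ such that $V$ is
$\alpha$-weakly convex and $\beta$-smooth and $\KL(\mathcal N(0,\beta^{-1}I)\|\pi)\le K_0$. Any
algorithm whose output law $\nu$ satisfies $\FI(\nu\|\pi)\le\eps^2$ for all these targets needs at
least
\[
c\,\Bigl(\frac{\sqrt{\alpha\beta}\,K_0}{\eps^2}+\frac{\sqrt{\beta K_0}}\eps\Bigr)
\]
rounds in the worst case.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The proof uses the reduction from finding stationary points employed in~\cite{cgll,zs}. The hard
function is a variant of the chains in~\cite{cdhs2,zg}. As in~\cite{ws}, flat regions and a random
rotation make it hard for randomized algorithms. The theorem covers every ratio $\alpha/\beta$ and
every sufficiently large $\beta K_0/\eps^2$, but like the lower bound of~\cite{zs} it requires
large $\eps$. We do not prove that \eqref{eq:rate} is optimal as $\eps\to0$ with $K_0$ fixed.

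\section{Conclusion}

Solving each block of a Langevin trajectory as a monotone equation reduces the number of score
rounds from $\widetilde O(\beta K_0/\eps^2)$ to the rate \eqref{eq:rate}. There are two costs. Long
blocks multiply the squared score error by a logarithm. In addition, every node is refined
$\widetilde O(\sqrt{1+\tau\beta_V})$ times, so the method reduces depth and does not reduce total
work. The results are theoretical, and we have not measured wall-clock performance.

\appendix

\section{Tool Lemmas}\label{app:tool}

We use two published results. The first is the integrated entropy dissipation inequality from the
proof of~\cite[Lemma~3]{vw}. It is applied to drifts that depend on the past in~\cite{acv}
and~\cite[Appendix~B]{wei}.

\begin{lemma}\label{lem:diss}
Let Assumption~\ref{ass:pot} hold and let $X_0\sim\mu_0$ have a finite second moment. Let $X$ be a
continuous process of the form \eqref{eq:interp}, where each $b_n$ is square integrable and
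determined by $X_0$ and $(B_t)_{t\le n\gamma}$. Then
\[
\frac34\int_0^T\FI(\mu_t\|\pi)\,dt\le\KL(\mu_0\|\pi)
+\int_0^T\E\,|\nabla U(X_t)-b_{\lfloor t/\gamma\rfloor}|^2\,dt .
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma~16]{celsz}}]\label{lem:grad}
If $\pi\propto e^{-U}$ on $\R^d$ and $\nabla U$ is $\beta$-Lipschitz, then
$\E_\mu|\nabla U|^2\le\FI(\mu\|\pi)+2\beta d$ for every probability measure $\mu$.
\end{lemma}

We also use the standard fact that a Lipschitz, $\lambda$-strongly monotone map $\cM$ with
$\lambda>0$ is a bijection and satisfies $\lambda\|u-v\|\le\|\cM(u)-\cM(v)\|$. The next lemma shows
that errors in the anchors add in squares.

\begin{lemma}\label{lem:anchor}
Let $\cM$ be monotone, $\kappa>0$ and $\cM(p)+\kappa(p-a)=0$. Then, for every $p'$,
\[
\|\cM(p)\|^2\le\|\cM(p')\|^2+\kappa^2\|a-p'\|^2 .
\]
\end{lemma}
\begin{proof}
Put $g=\cM(p)$, $g'=\cM(p')$ and $e=\kappa(a-p')$. Then $\kappa(p-p')=e-g$, so monotonicity gives
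$\langle g-g',g-e\rangle\le0$. Equivalently, $\|g-\frac12(g'+e)\|\le\frac12\|g'-e\|$. By the
parallelogram law,
\[
\|g\|\le\tfrac12\|g'+e\|+\tfrac12\|g'-e\|\le\bigl(\|g'\|^2+\|e\|^2\bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Write $D=(I-Z)/\gamma$, where $(Zu)_i=u_{i-1}$ and $u_{-1}=0$. The choice of weights gives
$\|Zu\|\le(1-1/N)\|u\|$. Hence $\langle Du,u\rangle\ge\|u\|^2/(N\gamma)=2\lambda_0\|u\|^2$, which is
the first claim. Weak convexity at each node gives
$\langle\nabla U(u)-\nabla U(v),u-v\rangle\ge-\alpha\|u-v\|^2$. The second claim follows because
$\alpha\le\lambda_0$.
\end{proof}

\section{Proof for the Proximal-Likelihood Step}\label{app:lik}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
Put $\omega_-=\Gamma/2$, $\omega_+=2\Gamma+\beta_L$ and $\kappa=\omega_+/\omega_-$. Since $L$ is
$(\lambda_0+\beta_V)$-weakly convex, $\cP$ is at each node the gradient of an $\omega_-$-strongly
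convex and $\omega_+$-smooth function. Thus both inverses in \eqref{eq:PR} exist, and $\cG$ has a
unique zero $u^\circ$.

We have $\|D\|\le2/\gamma$ and $\beta\le1/\gamma=2N\lambda_0$. Therefore $\kappa\le CN$, and $\cG$
is $\ell$-Lipschitz with $\ell=CN^2\lambda_0\ge\lambda_0$. It suffices to reach
\begin{equation}\label{eq:dist}
\|u-u^\circ\|\le\frac{\lambda_0}{2\ell}\,\|y-u^\circ\|.
\end{equation}
Indeed, \eqref{eq:dist} implies $\|y-u^\circ\|\le2\|u-y\|$, and then
$\|\cG(u)\|\le\ell\|u-u^\circ\|\le\lambda_0\|u-y\|$.

For each $u$ we can write $\cP(u)-\cP(u^\circ)=H_u(u-u^\circ)$, where $H_u$ acts at each node by a
symmetric matrix with spectrum in $[\omega_-,\omega_+]$. To obtain this matrix, average the Hessian
of a mollification along the segment and pass to a subsequential limit. Both equations in
\eqref{eq:PR} hold with $u=u'=u^+=u^\circ$. Subtracting them gives
\begin{equation}\label{eq:PRerr}
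(\omega I+H_{u^+})(u^+-u^\circ)=\mathcal C_\omega(\omega I-H_u)(u-u^\circ),\qquad
\mathcal C_\omega=(\omega I-\sigma\bar D)(\omega I+\sigma\bar D)^{-1}.
\end{equation}
Monotonicity of $\bar D$ gives $\|\mathcal C_\omega\|\le1$.

For general $L$, take $\omega=\sqrt{\omega_-\omega_+}$ in every iteration. For
$t\in[\omega_-,\omega_+]$ we have $|\omega-t|/(\omega+t)\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By
\eqref{eq:PRerr}, $\|(\omega I+H_u)(u-u^\circ)\|$ contracts by this factor in each iteration. After
$j$ iterations, $\|u-u^\circ\|\le\kappa e^{-j/\sqrt\kappa}\|y-u^\circ\|$. So \eqref{eq:dist} holds
after $C\sqrt\kappa\log N$ iterations.

If $L$ is quadratic, then $H_u=H$ can be taken to be one fixed matrix acting at every node. It
commutes with $\bar D$. An iteration therefore multiplies the error by
$\mathcal C_\omega(\omega I-H)(\omega I+H)^{-1}$, and all these factors commute. Let $\omega$ cycle
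through $2^j\omega_-$ for $0\le j\le\lceil\log_2\kappa\rceil$. For each eigenvalue $t$ of $H$, all
the ratios $|\omega-t|/(\omega+t)$ are at most $1$, and at least one is at most $1/3$. Each cycle
thus reduces the error by a factor of $3$, and $C\log N$ cycles give \eqref{eq:dist}.

Every iteration uses at most two likelihood rounds. All its operations are causal, and the number
of iterations does not depend on $y$ or $g$. Hence $\Lik$ is causal.
\end{proof}

\section{Proof for the Single-Block Refinement}\label{app:block}

For $s\le J$ we have $\lambda_0\le\lambda_s\le\lambda_0+2\beta_V$ and
$2\le\theta_s^{-1}\le2\sqrt{1+2N}\le4N$. Lemma~\ref{lem:lik} therefore applies to every call in
Algorithm~\ref{alg:block}. Assumption~\ref{ass:score} gives $\|\Sc(u)-\nabla V(u)\|\le\Delta$ for
every path $u$. Let $p_s$ be the unique solution of \eqref{eq:stage}, and put $\zeta=\varrho/N$.
We first analyze one stage.

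\begin{lemma}\label{lem:stage}
For $0\le s\le J$,
\[
\lambda_s^2\|a_{s+1}-p_s\|^2\le\zeta\,\lambda_s^2\|a_s-p_s\|^2+6\Delta^2 .
\]
\end{lemma}

\begin{proof}
Omit the index $s$ and put $\nu=\lambda(1-\theta)/\theta$. We will use $\theta\le1/2$,
$\theta^2\beta_V\le\lambda/4$ and $\lambda+\nu=\lambda/\theta$. Define
\[
\Phi(u)=\gamma\sum_i(1-1/N)^{2i}\Bigl(U(u_i)+\frac{\lambda_0}2|u_i|^2\Bigr),\qquad
\cD(u)=\Phi(u)-\Phi(p)-\langle\nabla\Phi(p),u-p\rangle .
\]
In the path inner product, $\nabla\Phi(u)=\nabla U(u)+\lambda_0u$ and $\nabla\Phi(p)=-\cA(p)$. The
function $\cD$ is convex, and $0\le\cD(u)\le\frac12(\beta+\lambda_0)\|u-p\|^2$.

Consider one inner iteration $(u,v)\mapsto(u^+,v^+)$. Put
\[
\tilde v=v+\frac{u^+-y}\theta,\qquad h=\|\tilde v-v\|,\qquad r=\Sc(u^+)-\Sc(y).
\]
Then $u^+=(1-\theta)u+\theta\tilde v$, $\|u^+-y\|=\theta h$ and $v^+=\tilde v-(\theta/\lambda)r$.
The linear part of $\cA$ is $\bar D+\lambda I$, and $(\lambda+\nu)/\theta=\Gamma$. So the map
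\eqref{eq:G} for this call satisfies
\[
\cG(u^+)=\cA(\tilde v)+\nu(\tilde v-v)+\lambda_0u^++\nabla L(u^+)+\Sc(y).
\]
With $e=\cG(u^+)+\nabla V(u^+)-\Sc(u^+)$, this can be rewritten as
\begin{equation}\label{eq:gradD}
\nabla\cD(u^+)=r+e-\bigl(\cA(\tilde v)-\cA(p)\bigr)-\nu(\tilde v-v).
\end{equation}
By the smoothness of $V$ and \eqref{eq:rel},
\begin{equation}\label{eq:re}
\|r\|\le\beta_V\theta h+2\Delta,\qquad\|e\|\le\lambda\theta h+\Delta .
\end{equation}

Compare $u^+$ with the point $(1-\theta)u+\theta p$. Convexity and $\cD(p)=0$ give
\[
\cD(u^+)\le(1-\theta)\cD(u)+\theta\langle\nabla\cD(u^+),\tilde v-p\rangle .
\]
We bound the inner product using \eqref{eq:gradD}, the strong monotonicity of $\cA$, and
\[
\langle e,\tilde v-p\rangle\le\frac{\|e\|^2}{2\lambda}+\frac\lambda2\|\tilde v-p\|^2,\qquad
2\langle\tilde v-v,\tilde v-p\rangle=h^2+\|\tilde v-p\|^2-\|v-p\|^2 .
\]
The result is
\begin{align*}
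\langle\nabla\cD(u^+),\tilde v-p\rangle
&\le\langle r,\tilde v-p\rangle-\frac\lambda{2\theta}\|\tilde v-p\|^2
+\frac\nu2\|v-p\|^2-\frac\nu2h^2+\frac{\|e\|^2}{2\lambda}\\
&=-\frac\lambda{2\theta}\|v^+-p\|^2+\frac\nu2\|v-p\|^2-\frac\nu2h^2
+\frac{\theta\|r\|^2+\|e\|^2}{2\lambda}.
\end{align*}
By \eqref{eq:re},
\[
\frac{\theta\|r\|^2+\|e\|^2}{2\lambda}
\le\Bigl(\frac{\theta^3\beta_V^2}\lambda+\lambda\theta^2\Bigr)h^2+\frac{3\Delta^2}\lambda
\le\frac{3\lambda}{16\theta}\,h^2+\frac{3\Delta^2}\lambda
\le\frac\nu2h^2+\frac{3\Delta^2}\lambda .
\]
Since $\theta\nu=(1-\theta)\lambda$, the quantity $\Psi=\cD(u)+\frac\lambda2\|v-p\|^2$ satisfies
\[
\Psi^+\le(1-\theta)\Psi+3\theta\Delta^2/\lambda .
\]
Initially $\Psi\le\frac12(\beta+\lambda_0+\lambda)\|a-p\|^2\le2N\lambda\|a-p\|^2$. After $k$
iterations, therefore,
\[
\lambda^2\|v-p\|^2\le2\lambda\Psi\le4Ne^{-\theta k}\lambda^2\|a-p\|^2+6\Delta^2 .
\]
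The number of iterations in Algorithm~\ref{alg:block} makes $4Ne^{-\theta k}\le\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
\emph{Accumulation over the stages.} Put $\phi_s=\|\cF(p_s)\|$ and
$\xi_s=\lambda_s\|a_{s+1}-p_s\|$. We have $\phi_0=0$, and
$\lambda_0\|a_0-p_0\|\le\|\cF(a_0)\|$ by Lemma~\ref{lem:mono}. For $s\ge1$ we have
$\lambda_s\le2(\lambda_s-\lambda_0)$, so \eqref{eq:stage} gives $\lambda_s\|a_s-p_s\|\le2\phi_s$.
Lemma~\ref{lem:stage} yields
\[
\xi_0^2\le\zeta\|\cF(a_0)\|^2+6\Delta^2,\qquad\xi_s^2\le4\zeta\phi_s^2+6\Delta^2\quad(s\ge1).
\]
Lemma~\ref{lem:anchor}, applied with $p=p_{s+1}$, $p'=p_s$ and
$\kappa=\lambda_{s+1}-\lambda_0\le2\lambda_s$, gives $\phi_{s+1}^2\le\phi_s^2+4\xi_s^2$. Since
$\beta_V/\lambda_0\le2N\le2^N$, we have $J\le N$ and $(1+16\zeta)^J\le3$. Iterating the recursion
gives
\begin{equation}\label{eq:acc}
\phi_J^2+\xi_J^2\le C\zeta\|\cF(a_0)\|^2+C(J+1)\Delta^2 .
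\end{equation}

\emph{The last step.} Write $a=a_{J+1}$, $p=p_J$ and $\Gamma=\Gamma_J$. Note that
$\Gamma\le8\lambda_J$. For the final call, \eqref{eq:G} reads
$\cG(z)=Dz-\mathsf w+(\Gamma-\lambda_0)(z-a)+\nabla L(z)+\Sc(a)$. Hence
\[
r:=\cF(z)+\Gamma(z-a)=\cG(z)+\lambda_0(z-a)+\nabla V(z)-\Sc(a).
\]
By \eqref{eq:rel},
$\|r\|\le(2\lambda_0+\beta_V)\|z-a\|+\Delta\le\frac\Gamma2\|z-a\|+\Delta$. Since $\cF+\Gamma I$ is
$\Gamma$-strongly monotone,
\[
\Gamma\|z-p\|\le\|r+\Gamma(a-p)-\cF(p)\|\le\|r\|+8\xi_J+\phi_J .
\]
The triangle inequality now gives $\frac\Gamma2\|z-a\|\le\Delta+16\xi_J+\phi_J$. Therefore
\[
\|\cF(z)\|\le\|r\|+\Gamma\|z-a\|\le C(\Delta+\xi_J+\phi_J).
\]
Together with \eqref{eq:acc} and $J+1\le C\log(2+\tau\beta_V)$, this proves the residual bound.

\emph{Causality and cost.} The algorithm is a fixed composition of causal operations applied to
$a_0$ and $\mathsf w$. So $z_i$ depends only on $x_0,W_1,\dots,W_i$. Each inner iteration uses two
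score rounds and one call to $\Lik$. Since $\Gamma_s\le12(\lambda_0+\beta_V)$,
\[
\theta_s^{-1}\le C2^{-s/2}\sqrt{1+\tau\beta_V},\qquad
\theta_s^{-1}\sqrt{1+\beta_L/\Gamma_s}=\sqrt{(\Gamma_s+\beta_L)/\lambda_s}
\le C2^{-s/2}\sqrt{1+\tau\beta}.
\]
Summing over $s$ and applying Lemma~\ref{lem:lik} gives the three round counts.
\end{proof}

\section{Proof for Multi-Block Fast PiX-MC}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\KL(\mu_0\|\pi)<\infty$. Let $r_n$ be the value at node $n$ of the residual of its
block. By \eqref{eq:F}, $b_n=\nabla U(z_n)-r_n$. By Lemma~\ref{lem:block}, $b_n$ is determined by
$x_0,W_1,\dots,W_n$.

For the block that starts at $x_{mN}$, the entries of $\cF(a_0)$ are $\nabla U(x_{mN})$ and
$\nabla U(x_{mN})-\sqrt{2/\gamma}\,W_{mN+i}$ for $1\le i<N$. By independence,
\begin{equation}\label{eq:init}
\E\|\cF(a_0)\|^2\le N\bigl(\gamma\,\E|\nabla U(x_{mN})|^2+2d\bigr).
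\end{equation}
Also $(1-\gamma\beta)|b_n|\le|\nabla U(x_n)|+|r_n|$. By induction over blocks and nodes, all of
$x_n$, $r_n$ and $b_n$ are square integrable. The following quantities are therefore finite:
\[
\mathsf E=\int_0^T\E|\nabla U(X_t)-b_{\lfloor t/\gamma\rfloor}|^2dt,\qquad
\mathsf G=\int_0^T\E|\nabla U(X_t)|^2dt,\qquad
\mathsf B=\gamma\sum_{n<MN}\E|b_n|^2 .
\]
They satisfy $\mathsf B\le2\mathsf E+2\mathsf G$.

For $t\in[n\gamma,(n+1)\gamma]$, both $\E|X_t-x_n|^2$ and $\E|X_t-z_n|^2$ are at most
$\gamma^2\E|b_n|^2+2\gamma d$. Since $\nabla U$ is $\beta$-Lipschitz,
\begin{align*}
\mathsf E&\le2\gamma^2\beta^2\mathsf B+4\gamma\beta^2dT+2\gamma\sum_{n<MN}\E|r_n|^2,\\
\gamma\sum_{n<MN}\E|\nabla U(x_n)|^2&\le2\mathsf G+2\gamma^2\beta^2\mathsf B+4\gamma\beta^2dT .
\end{align*}
Next, sum Lemma~\ref{lem:block} over the blocks. Using \eqref{eq:init} and the lower bound $e^{-2}$
on the weights, we obtain
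\[
\gamma\sum_{n<MN}\E|r_n|^2\le C\varrho\Bigl(\gamma\sum_{n<MN}\E|\nabla U(x_n)|^2+Md\Bigr)
+CT\bar\delta^2\log(2+\tau\beta_V).
\]
These three inequalities, with $M=T/\tau$, give
\[
\mathsf E\le C(\gamma^2\beta^2+\varrho)(\mathsf E+\mathsf G)
+CT\bigl(\bar\delta^2\log(2+\tau\beta_V)+\gamma\beta^2d+\varrho d/\tau\bigr).
\]
For small enough $c$, the term in $\mathsf E$ on the right can be moved to the left.
Lemma~\ref{lem:grad} gives $\mathsf G\le\int_0^T\FI(\mu_t\|\pi)\,dt+2\beta dT$, and this integral
is finite by Lemma~\ref{lem:diss}. Since $\gamma^2\beta^3\le\gamma\beta^2$,
\[
\mathsf E\le C(\gamma^2\beta^2+\varrho)\int_0^T\FI(\mu_t\|\pi)\,dt
+CT\bigl(\bar\delta^2\log(2+\tau\beta_V)+\gamma\beta^2d+\varrho(\beta+\tau^{-1})d\bigr).
\]
Insert this into Lemma~\ref{lem:diss} and divide by $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
Take $T=4T_0$, $M=1+\lfloor2\alpha T\rfloor$ and $\tau=T/M$. Then $2\alpha\tau\le1$ and
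$\tau\le4\min\{T_0,1/\alpha\}$. For a large universal constant $C'$, take
\[
N=\bigl\lceil C'(1+\tau\beta+\tau\beta^2d/\eps^2)\bigr\rceil,\qquad\gamma=\tau/N,\qquad
\varrho^{-1}=C'\bigl(1+(\beta+\tau^{-1})d/\eps^2\bigr).
\]
The prefactor in Theorem~\ref{thm:main} is then at least $1/2$, and the right side is at most
$\eps^2/2$. Convexity of $\FI(\cdot\|\pi)$ gives $\FI(\bar\mu_T\|\pi)\le\eps^2$.

Since $\eps^{-2}\le T_0$ and $\tau^{-1}\le T^{-1}+2\beta$, both $N$ and $\varrho^{-1}$ are at most
$Cd(1+\beta T_0)^2$. Thus $\log(N/\varrho)\le C\iota$. Finally,
$M\sqrt{1+\tau b}=\sqrt{M(M+Tb)}\le C\mathcal R(b)$ for every $b\ge0$, so Lemma~\ref{lem:block}
gives the round counts.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

The notation introduced in this appendix is local to it. Let $k,m$ be positive integers and
$a\ge0$. We use one of two settings:
\[
\text{(i) } a=0,\ m=k;\qquad\qquad\text{(ii) } a=k^{-2},\ m\ge k .
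\]
Let $\psi_0(t)=\min\{1,(2-t)_+\}$. Let $\psi$ equal $1$ on $(-\infty,-\frac12]\cup[\frac12,1]$,
equal $0$ on $[-\frac14,\frac14]\cup[2,\infty)$, and interpolate linearly in between. For
$z\in\R^m$, define
\[
f(z)=\frac1k\int_{z_1}^\infty\psi_0+\frac12\sum_{i=2}^m\Bigl(z_{i-1}-z_i-\frac1{4k}\Bigr)_+^2
+a\sum_{i=1}^m\int_{z_i}^\infty\psi .
\]
Put $p_1=\psi_0(z_1)/k$, $p_i=(z_{i-1}-z_i-\frac1{4k})_+$ for $2\le i\le m$, and $p_{m+1}=0$. Then
\begin{equation}\label{eq:partial}
\partial_if(z)=p_{i+1}-p_i-a\psi(z_i).
\end{equation}
The function $f$ is nonnegative, $4a$-weakly convex and $9$-smooth, and $|\nabla f(0)|\le1$. Put
$H=4m/k^2$ and $G=k^{-3/2}/30$. Both $\psi_0$ and $\psi$ take values in $[0,1]$ and vanish on
$[2,\infty)$, and $p_i(z_{i-1}-z_i)\ge0$ for $2\le i\le m$. Hence
\begin{equation}\label{eq:fprops}
f(0)\le\frac2k+2am\le H,\qquad\nabla f(z)\cdot z\ge-\frac2k-2am\ge-H .
\end{equation}

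\begin{lemma}\label{lem:chain}
If $z_m<1/2$, then $|\nabla f(z)|\ge G$.
\end{lemma}

\begin{proof}
Suppose that $|\nabla f(z)|<G$. By \eqref{eq:partial} and the Cauchy--Schwarz inequality, whenever
$1\le i\le i'\le m+1$ and $i'-i\le13k$,
\begin{equation}\label{eq:window}
\Bigl|p_{i'}-p_i-a\sum_{n=i}^{i'-1}\psi(z_n)\Bigr|\le\sqrt{13k}\,G<\frac1{8k}.
\end{equation}
In setting (i), taking $i'=m+1$ shows that $p_i<1/(8k)$ for all $i$. Then $z_1>1$ and $z_m>1-3/8$,
a contradiction.

In setting (ii), let $j$ be the last index with $z_j\ge1$, and let $j=0$ if there is none. We claim
that $p_i\ge1/(4k)$ for some $i>j$. If $j=0$, then $p_1=1/k$. If $j\ge1$ and the claim fails, then
$z_i>z_{i-1}-1/(2k)$ for $j<i\le m$. Since $z_m<1/2$, it follows that $j+k<m$ and
$z_{j+1},\dots,z_{j+k}\in[\frac12,1)$. Then \eqref{eq:window} gives $p_{j+k+1}\ge7/(8k)$, a
contradiction. This proves the claim.

Let $l$ be the last index with $p_l\ge1/(4k)$. By the claim, $z_l<1$. By \eqref{eq:window},
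$p_i>1/(8k)$ for $l\le i\le\min\{l+13k,m+1\}$. Since $p_{m+1}=0$, this forces $l+13k\le m$.
Moreover, $z$ decreases by at least $1/(8k)$ at each step from $l$ to $l+13k$. So $z_i\le-1/2$ for
$l+12k\le i\le l+13k$. Applying \eqref{eq:window} again gives $p_{l+13k}\ge p_l+7/(8k)$, which
contradicts the choice of $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $d=d_0$. In higher dimension, add $\frac\beta2|x'|^2$ in the extra coordinates
$x'$. This leaves the initial KL divergence unchanged, and passing to a marginal does not increase
the Fisher information relative to a product measure.

\emph{Step 1: a confining potential.} Let $\Theta\in\R^{d\times m}$ have orthonormal columns
$\theta_1,\dots,\theta_m$. Fix a smooth convex function $\chi$ with $\chi(t)=0$ for $t\le0$ and
$\chi(t)=t-\frac12$ for $t\ge1$. Put $r=720m$ and
\[
g(x)=f(\Theta^\top x),\qquad q(x)=6|x|^2-r^2,\qquad F=g+r^2\chi\Bigl(\frac{q-g}{r^2}\Bigr).
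\]
Smoothness gives $0\le g(x)\le r^2+5|x|^2$. So $F=q-r^2/2$ on $\{|x|>2r\}$, whatever $\Theta$ is.
Almost everywhere,
\[
\nabla^2F=(1-\chi')\nabla^2g+12\chi'I+r^{-2}\chi''\,(\nabla q-\nabla g)(\nabla q-\nabla g)^\top ,
\]
and $|\nabla q-\nabla g|\le43r$ on $\{|x|\le2r\}$. Thus $F$ is $4a$-weakly convex and $C_0$-smooth
for a universal $C_0\ge4$. We claim that
\begin{equation}\label{eq:biggrad}
|\nabla F(x)|\ge G/2\qquad\text{if }\ \theta_m\cdot x<\tfrac12\ \text{ or }\ |x|>2r .
\end{equation}
We have $\nabla F=(1-\chi')\nabla g+12\chi'x$, which settles the case $|x|>2r$. If
$\theta_m\cdot x<1/2$, then $|\nabla g|\ge G$ by Lemma~\ref{lem:chain}, and we may assume
$\chi'>0$. In that case $q>0$, so $|x|>r/3$. By \eqref{eq:fprops},
$\nabla g\cdot x\ge-H\ge-\frac12|\nabla g||x|$. Two vectors whose angle has cosine at least $-1/2$
have a sum whose norm is at least half the sum of their norms. This proves \eqref{eq:biggrad}.

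\emph{Step 2: scaling and the initial divergence.} Set
\[
V(x)=\frac{\beta s^2}{C_0}F(x/s),\qquad s=\frac{4C_0\eps}{\beta G}.
\]
Then $V$ is $\beta$-smooth and $a\beta$-weakly convex. Moreover, $|\nabla V(x)|\ge2\eps$ whenever
$|\nabla F(x/s)|\ge G/2$. We have $F(0)\le H$ and $F(x)\ge\max\{0,6|x|^2-\frac32r^2\}$. Since
$H\le r^2$, the latter implies $F(x)\ge6H|x|^2/r^2-\frac32H$. For $\mu_0=\mathcal N(0,\beta^{-1}I)$,
smoothness gives $\E_{\mu_0}V\le V(0)+d/2$. Bounding $\int e^{-V}$ by a Gaussian integral, we obtain
\[
\KL(\mu_0\|\pi)\le\frac52\cdot\frac{\beta s^2H}{C_0}+\frac d2\log\frac{C_0r^2}{12H}
\le C_1\frac{km\,\eps^2}\beta
\]
for a universal $C_1\ge1$. The last step uses $d\le\eps^2/\beta$.

\emph{Step 3: the choice of $k$ and $m$.} Let $B=\beta T_0/C_1$. We may assume $B\ge1$. If
$\alpha\ge4\beta/B$, use setting (ii) with $k=\lceil\sqrt{\beta/\alpha}\,\rceil\le\sqrt B$ and
$m=\lfloor B/k\rfloor$. Otherwise use setting (i) with $m=k=\lfloor\sqrt B\rfloor$. In both cases
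$a\beta\le\alpha$ and $km\le B$, so $V$ belongs to the class in the theorem. In both cases also
\[
m\ge c\bigl(\sqrt{\alpha\beta}\,T_0+\sqrt{\beta T_0}\bigr).
\]
It remains to show that an algorithm with at most $m-1$ rounds fails.

\emph{Step 4: one direction per round.} We work in the variable $x/s$, so that the algorithm
queries $F$. Regard its output as a query in one further round. Choose $\Theta$ uniformly at random.
Let $F^{(j)}$ be defined like $F$, with $\theta_{j+1},\dots,\theta_m$ replaced by $0$. Call a query
$x$ in round $j$ \emph{blind} if $|x|>2r$, or if $|\theta_i\cdot x|\le1/(8k)$ for all $i\ge j$. At a
blind query, $F$ and $F^{(j)}$ have the same value and the same gradient.

Run the algorithm with round $j$ answered by $F^{(j)}$. The queries of round $j$ then depend only on
the internal randomness and on $\theta_1,\dots,\theta_{j-1}$. Given these, each $\theta_i$ with
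$i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. By the spherical
cap bound and a union bound, the probability that some query is not blind is at most
\[
2m^2Q\exp\Bigl(-\frac{d-m}{2(16kr)^2}\Bigr).
\]
This is at most $1/2$, because $kr\le720\beta T_0$ and $d=d_0$. When all queries are blind,
induction over the rounds shows that this run coincides with the run on $F$. In that event the
output satisfies the condition in \eqref{eq:biggrad}.

Consequently there is a fixed $\Theta$ for which the output satisfies $|\nabla V|\ge2\eps$ with
probability at least $1/2$. For this target, Lemma~\ref{lem:grad} gives
$\FI(\nu\|\pi)\ge2\eps^2-2\beta d_0>\eps^2$.
\end{proof}

\end{document}
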